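# Convergence guarantees for DC algorithms that do not depend on the decomposition

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex-concave procedure and its proximal variants act on a decomposition of the objective as a difference of convex (DC) functions. We ask whether a badly chosen decomposition of a well-behaved objective, such as a polynomial, can prevent the iterates from converging. For continuous sub-analytic objectives and under the usual strong convexity condition, we prove that it cannot, provided that at each iterate one of the two components is differentiable. Every bounded sequence of iterates then has finite length, and the function values converge at rate $\mathcal O(k^{-1-\delta})$, with an exponent $\delta>0$ that does not depend on the decomposition. The components need not be sub-analytic, and their gradients need no prescribed modulus of continuity. The result does not follow from the Kurdyka–Łojasiewicz inequality: it fails for a Polyak–Łojasiewicz function with continuously differentiable components. It also fails for a convex quadratic when the two components share kinks.

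## 1 Introduction

Many algorithms for non-convex optimization depend on how the objective is written. Given a representation $f=\Phi-\Psi$ with $\Phi$ and $\Psi$ convex, the convex-concave procedure (CCCP) [20], also known as the DC algorithm, repeatedly linearizes $\Psi$ and minimizes the resulting majorant. Adding the same convex function to both components leaves the problem unchanged but produces a different algorithm.

Khamaru and Wainwright [10] analyze CCCP and a proximal-type method for objectives $f=g-h+\varphi$, where $g$ is smooth and $h,\varphi$ are convex. Their effective smoothness constant measures what the best decomposition of $f$ can achieve. Their Theorem 5 shows that bounded iterates of the proximal-type method converge if $f$ satisfies the Kurdyka–Łojasiewicz (KL) inequality and $\nabla h$ is locally Lipschitz. The first hypothesis concerns the problem, whereas the second concerns only its representation. This suggests a question about the worst decomposition:

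> If the objective is sub-analytic, can the choice of decomposition alone destroy convergence of the iterates?

The convergence theorems that we know of restrict the decomposition in one of two ways. Those of the first kind assume that one component has a locally Lipschitz gradient, so that a subgradient of $f$ is bounded by a multiple of the step length. The closest to our work is the theorem of Le Thi, Huynh and Pham Dinh [13] for sub-analytic objectives. See also [1, 17, 19], and [3] for Bregman methods.

Theorems of the second kind assume a KL inequality in which the decomposition itself appears. Liu, Pong and Takeda [14] and Banert and Boţ [2] use a potential containing the conjugate of one component. This covers semi-algebraic components, including non-differentiable ones. Chen, Fan and So [5] use an inequality adapted to a Bregman kernel. They handle kernels that are singular at the boundary of their domain, which we do not consider.

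We show that one differentiable component is enough, with neither restriction. The proof does not use a KL inequality. It combines the three-point identity for Bregman distances [4] with Mostowski's Lipschitz stratifications [16, 18, 9] and the Lipschitz selection theorem of Fefferman and Shvartsman [8]. Stratifications with Lipschitz-type control have recently been used, in a different way, to study the subgradient method [12, 6].

### Overview of our results

- Theorem 1 gives finite length and a rate $\mathcal O(k^{-1-\delta})$ for sub-analytic objectives. Corollary 1 applies it to CCCP, the proximal-type method, and the Bregman proximal gradient method.
- Proposition 1 shows that the differentiability hypothesis cannot be dropped, even for a convex quadratic.
- Theorem 2 treats objectives known only to satisfy the KL inequality. For exponent $1/2$, convergence is guaranteed if $\nabla\Psi$ is Hölder of order greater than $1/3$, and it can fail at order $1/3$.

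**Notation:** We write $\|\cdot\|$ for the Euclidean norm, $\partial$ for the convex subdifferential, $\widehat\partial$ for the Fréchet subdifferential, and $\operatorname{Lip}(V)$ for the Lipschitz constant of a map $V$. A sequence has *finite length* if $\sum_k\|x^{k+1}-x^k\|<\infty$.

## 2 Problem setup

We minimize $f=\Phi-\Psi$ over $\mathbb R^d$ under the following standard condition.

**Assumption DC:** The function $\Phi:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semi-continuous, and $\Psi:\mathbb R^d\to\mathbb R$ is convex. At least one of them is $\mu$-strongly convex, with $\mu>0$.

A *DC sequence* is a sequence $\{x^k\}_{k\ge0}$ in $\operatorname{dom}f$ for which there are vectors

$$y^k\in\partial\Psi(x^k)\cap\partial\Phi(x^{k+1}),\qquad k=0,1,2,\dots\tag{1}$$

A point $x$ is *critical* if $\partial\Phi(x)\cap\partial\Psi(x)\neq\emptyset$. Set

$$D_k(z):=\Psi(z)-\Psi(x^k)-\langle y^k,z-x^k\rangle\ge0,\qquad p^k:=y^{k-1}-y^k.$$

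The decrease $f(x^{k-1})-f(x^k)$ is the sum of $D_{k-1}(x^k)$ and the non-negative term $\Phi(x^{k-1})-\Phi(x^k)-\langle y^{k-1},x^{k-1}-x^k\rangle$. Therefore

$$f(x^{k-1})-f(x^k)\ \ge\ \max\Big\{D_{k-1}(x^k),\ \frac\mu2\|x^k-x^{k-1}\|^2\Big\}.\tag{2}$$

If $\{x^k\}$ is bounded, then so is $\{y^k\}$, and $f(x^k)$ decreases to a finite limit $\bar f$. We write $\Delta_k:=f(x^k)-\bar f$.

Our second assumption involves only the objective. It is the condition under which the KL inequality is verified in [10, Lemma 3].

**Assumption SA:** The function $f$ is sub-analytic, has a closed domain, and is continuous on that domain.

## 3 Main results

### 3.1 Convergence for arbitrary decompositions

**Theorem 1.** *Under Assumptions DC and SA, let $\{x^k\}$ be a DC sequence contained in a closed ball $\mathbb B$. Suppose that for every large $k$, at least one of $\Phi$ and $\Psi$ is differentiable at $x^k$.*

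*(a) The sequence has finite length and converges to a critical point $\bar x$.*

*(b) There is an exponent $\delta>0$, depending only on $(f,\mathbb B,\bar f)$, such that*

$$f(x^k)-\bar f=\mathcal O(k^{-1-\delta})\qquad\text{and}\qquad\|x^k-\bar x\|=\mathcal O(k^{-\delta/2}).$$

*If $\Phi$ or $\Psi$ is differentiable at $\bar x$, then $\delta$ can be chosen to depend only on $(f,\mathbb B)$.*

Appendix B contains the proof.

**Comments:** The constants hidden in part (b) depend on the sequence. No single exponent works for all objectives. Indeed, gradient descent on $f(x)=x^{2q}$ with $q\ge2$, started near zero, is a DC sequence whose values decay like $k^{-q/(q-1)}$.

To see the idea of the proof, suppose that $f$ is a non-negative homogeneous polynomial of degree $q$. Then $p^k=\nabla f(x^k)$, and Euler's identity gives

$$q f(x^k)=\langle p^k,x^k\rangle\le D_{k-1}(0)-D_k(0).$$

The right side telescopes, however irregular $\Psi$ is. A general sub-analytic function has no such center of dilation. We show that along any path through a thin layer $\{c\le f-\bar f\le2c\}$, an Euler identity nevertheless holds with a non-negative combination of dilations about moving centers, plus a remainder of polynomially small variation. The centers move in directions along which $y^k$ is almost constant, so the telescoping survives.

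### 3.2 Consequences for three algorithms

**Corollary 1.** *Under Assumption SA, conclusions (a) and (b) hold for every bounded sequence generated by one of the following methods.*

*(a) CCCP for $f=\Phi-\Psi$, if Assumption DC holds and one component is differentiable.*

*(b) The proximal-type method [10, Algorithm 2],*

$$x^{k+1}=\operatorname{prox}_{\alpha\varphi}\big(x^k-\alpha(\nabla g(x^k)-u^k)\big),\qquad u^k\in\partial h(x^k),$$

*for $f=g-h+\varphi$, if $h$ or $\varphi$ is differentiable at each iterate. Here $\nabla g$ is $M_g$-Lipschitz, $0<\alpha\le1/M_g$, the function $h$ is finite and convex, and $\varphi$ is proper, convex and lower semi-continuous.*

*(c) The Bregman proximal gradient method for $f=g+\varphi$ with step size $\alpha$. Here $g$ is differentiable, $\varphi$ is as in part (b), and the kernel $\omega:\mathbb R^d\to\mathbb R$ is any differentiable, strongly convex function for which $\omega/\alpha-g$ is convex.*

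Part (a) is immediate. For part (c), apply Theorem 1 with $\Phi=\omega/\alpha+\varphi$ and $\Psi=\omega/\alpha-g$. For part (b), take $\Phi=\frac1{2\alpha}\|\cdot\|^2+\varphi$ and $\Psi=\frac1{2\alpha}\|\cdot\|^2-g+h$.

### 3.3 Components with shared kinks

**Proposition 1.** *Let $f(x)=g(x)=x_2^2/2$ on $\mathbb R^2$, and let $\alpha\in(0,1]$. There is a Lipschitz convex function $h=\varphi$ for which the proximal-type method, with a suitable choice of subgradients, generates a bounded sequence that does not converge.*

The construction is given in Appendix C.

**Comments:** For differentiable $f$, this failure can always be avoided. The vector $y^k:=y^{k-1}-\nabla f(x^k)$ is a subgradient of $\Psi=\Phi-f$ at $x^k$, and this choice gives $p^k=\nabla f(x^k)$. The proof of Theorem 1 then applies with no differentiability of the components; see condition (4).

## 4 Guarantees under the KL inequality alone

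We say that $f$ has *KL exponent* $\theta$ if for each $\bar x\in\operatorname{dom}f$ there is a constant $C$ such that $|f(x)-f(\bar x)|^\theta\le C\|p\|$ for all $x$ near $\bar x$ and all $p\in\widehat\partial f(x)$. In the proofs of [10, 13], sub-analyticity serves only to supply this inequality. Theorem 1 cannot be obtained in that way.

**Theorem 2.** *(a) Let Assumption DC hold. Suppose that $f$ is continuous on its closed domain and has KL exponent $\theta\in[\frac12,1)$. If $\nabla\Psi$ is locally Hölder of order $\nu\in(\frac{\theta}{2-\theta},1]$, then every bounded DC sequence has finite length.*

*(b) There are continuously differentiable, $\frac12$-strongly convex functions $\Phi,\Psi$ on $\mathbb R^3$ with the following properties. The gradient $\nabla\Psi$ is locally Hölder of order $\frac13$. The function $f=\Phi-\Psi$ satisfies $0\le f\le C\|\nabla f\|^2$ on $\mathbb R^3$, and so has KL exponent $\frac12$. Some bounded DC sequence does not converge.*

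Appendix D contains the proof.

**Comments:** Part (a) is a short variant of the usual KL argument. We include it to show that the order $\frac13$ in part (b) is the exact threshold. The sequence in part (b) is also a run of the proximal-type method, with $g=0$, $\alpha=2$, $h=\Psi-\frac14\|\cdot\|^2$ and $\varphi=\Phi-\frac14\|\cdot\|^2$. Thus, in the convergence assertion of [10, Theorem 5], "locally smooth" can be weakened to "differentiable" for sub-analytic objectives, but not for KL objectives.

## 5 Discussion

For a sub-analytic objective, no decomposition satisfying Assumption DC with a differentiable component can prevent bounded iterates from converging, or slow the function values down to the rate $1/k$. This robustness comes from the geometry of sub-analytic level sets, and the KL inequality does not capture it.

Our proof does not compute $\delta$. It would be useful to bound this exponent in terms of the degree and dimension of a polynomial. We also do not claim the $\mathcal O(1/k)$ bound on averaged gradient norms that [10] obtains for locally smooth $h$. Which gradient rates hold uniformly over decompositions remains open.

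## A Technical background

*Definable* means globally sub-analytic. We use the basic properties of this class, including closure under first-order formulas, cell decomposition and definable choice [7]. Under Assumption SA, the restriction of $f$ to any closed ball is definable. We need four further results.

**(F1) Asymptotics** [7, 15]. A definable curve $a(c)$ that is not identically zero near $c=0^+$ has a Puiseux expansion $a_0c^q+\cdots$ with $a_0\ne0$. We write $\operatorname{ord}a=q$, and $\operatorname{ord}0=\infty$. Differentiating the expansion gives

$$c\,\dot a(c)=q\,a(c)+o(\|a(c)\|).$$

In a definable family of curves, only finitely many orders occur. A positive definable function of $H$ exceeds some negative power of $H$ for all large $H$.

**(F2) Uniform Lipschitz stratifications.** Let $\{X_c\}$ be a definable family of uniformly bounded compact sets of dimension $n$. There are a constant $C$ and definable families of closed sets $\emptyset=X_c^{-1}\subseteq X_c^0\subseteq\dots\subseteq X_c^n=X_c$ with the following properties.

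- Each stratum $X_c^i\setminus X_c^{i-1}$ is empty or is a $C^1$ manifold of dimension $i$.
- Every vector $e$ tangent to this stratum at a point $z$ extends to a vector field $V$ on $X_c$ that is tangent to all strata and satisfies
$$\operatorname{Lip}(V)\le\frac{C\|e\|}{\min\{1,\operatorname{dist}(z,X_c^{i-1})\}}.$$

Halupczok and Yin [9, Theorem 1.3.5] provide stratifications satisfying Mostowski's conditions with constants independent of $c$. The second property is the extension property of such stratifications ([16], [18, Proposition 1.5]), applied to the field equal to $0$ on $X_c^{i-1}$ and to $e$ at $z$. The extension constant is controlled by the dimension and the constants in Mostowski's conditions.

**(F3) Quasi-convex decomposition** [11]. A definable family can be partitioned into finitely many definable families such that, for some constant $M$, any two points $z,z'$ of a fiber are joined in that fiber by a piecewise $C^1$ arc of length at most $M\|z-z'\|$.

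**(F4) Lipschitz selection** [8, Theorem 1.1]. Let $F$ assign a non-empty compact convex subset of $\mathbb R^n$ to each point of a metric space. Suppose that the restriction of $F$ to every set of at most $2^n$ points has an $\ell$-Lipschitz selection. Then $F$ has a $\gamma_n\ell$-Lipschitz selection, where $\gamma_n$ depends only on $n$.

Finally, for $x\in\operatorname{dom}f$ let $\mathcal Df(x):=\widehat\partial f(x)\cup\big(-\widehat\partial(-f)(x)\big)$. This set-valued map is definable on $\mathbb B$. Suppose that a curve $x(\tau)$ in $\operatorname{dom} f$ and the function $f(x(\tau))$ are both differentiable at an interior parameter value $\tau$. Taking one-sided difference quotients in the definition of $\widehat\partial$ gives

$$\frac{d}{d\tau}f(x(\tau))=\langle p,\dot x(\tau)\rangle\qquad\text{for all }p\in\mathcal Df(x(\tau)).\tag{3}$$

## B Proof of Theorem 1

By (1), we have $y^{k-1}\in\partial\Phi(x^k)$ and $y^k\in\partial\Psi(x^k)$. If $\Psi$ is differentiable at $x^k$, then $p^k\in\widehat\partial f(x^k)$. If $\Phi$ is differentiable there, then $-p^k\in\widehat\partial(-f)(x^k)$. After discarding finitely many iterates, we may therefore assume that

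$$p^k\in\mathcal Df(x^k)\qquad\text{for all }k\ge1.\tag{4}$$

This is our only use of differentiability at the iterates. Put $G:=1+\sup_{k,l}\|y^k-y^l\|$. Throughout this appendix, the constants $C$ and the meaning of "small $c$" depend only on $(f,\mathbb B,\bar f)$. The theorem rests on a bound for the time spent in a layer.

**Lemma 1.** *There is $\delta\in(0,1)$, depending only on $(f,\mathbb B,\bar f)$, such that the following holds for small $c>0$. If $K\le1/c$ consecutive iterates with indices $k\ge1$ satisfy $c\le\Delta_k\le2c$, then*

$$K\le CG(1+\mu^{-1/2})\,c^{\delta-1}.$$

We first deduce the theorem, and then prove the lemma in Appendix B.1.

**Rate of the function values:** As $c\to0$, the bound in Lemma 1 becomes smaller than $\lfloor1/c\rfloor$. Since $\Delta_k$ is monotone, the total number of iterates with $\Delta_k\in[c,2c]$ is therefore $\mathcal O(c^{\delta-1})$. If $\Delta_k>0$, summing over the layers with $c=\Delta_k,2\Delta_k,4\Delta_k,\dots$ gives $k=\mathcal O(1+\Delta_k^{\delta-1})$. Hence $\Delta_k=\mathcal O(k^{-1/(1-\delta)})=\mathcal O(k^{-1-\delta})$.

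**Convergence of the iterates:** By (2) and the Cauchy–Schwarz inequality,

$$\sum_{i=k}^{2k-1}\|x^{i+1}-x^i\|\le\sqrt{2k\Delta_k/\mu}=\mathcal O(k^{-\delta/2}).$$

Summing over $k,2k,4k,\dots$ gives finite length and the stated rate. Any limit point of $\{y^k\}$ lies in $\partial\Phi(\bar x)\cap\partial\Psi(\bar x)$, so $\bar x$ is critical.

**Independence of $\bar f$:** If one component is differentiable at $\bar x$, then $0\in\mathcal Df(\bar x)$. The set $\{x\in\mathbb B:0\in\mathcal Df(x)\}$ is a finite union of connected $C^1$ cells on which $f$ is $C^1$. By (3), $f$ is constant on each cell. Thus $\bar f=f(\bar x)$ belongs to a finite set determined by $(f,\mathbb B)$, and we take the smallest of the corresponding exponents. ∎

### B.1 Proof of Lemma 1

Consider the rescaled graph of the layer,

$$X_c:=\{(x,t)\in\mathbb B\times[1,2]:\ f(x)=\bar f+ct\}.$$

These sets form a definable family of compact sets, whose dimension is constant for small $c$. We may assume that they are non-empty.

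We call $W\in\mathbb R^{d+1}$ an *Euler vector* at $w=(x,t)\in X_c$ if

$$\langle(p,-c),W\rangle=ct\qquad\text{for all }p\in\mathcal Df(x).$$

We call a field $V$ on $X_c$ *tangent* if $\langle(p,-c),V(w)\rangle=0$ for all such $w$ and $p$. Subtracting the value of a tangent field from an Euler vector gives an Euler vector. Identity (3) has two consequences. First, the fields in (F2) are tangent. Second, if $w(c)\in X_c$ is a differentiable curve, then $c\,\dot w(c)$ is an Euler vector at $w(c)$.

We use three auxiliary lemmas, which are proved in Appendices B.2–B.4. The first supplies the sets on which the centers of dilation move.

**Lemma 2.** *For small $c$, the set $X_c$ is the union of non-empty compact sets $S_1,\dots,S_J$, depending definably on $c$, with the following property. Define the $1$-Lipschitz functions*

$$\rho_0:=1,\qquad\rho_j(w):=\min\{\rho_{j-1}(w),\operatorname{dist}(w,S_j)\}.$$

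*Let $z,z'\in S_j$, and put $s=\|z'-z\|$ and $r=\rho_{j-1}(z)$. If $s<r/C_0$, then there is a tangent field $V$ with*

$$\operatorname{Lip}(V)\le C_0s/r\qquad\text{and}\qquad\|V(z)-(z'-z)\|\le C_0s^2/r.$$

*The constants $J$ and $C_0$ do not depend on $c$.*

A *frame* is a tuple $\xi=(w,z_1,\dots,z_J)$ with $w\in X_c$, $z_j\in S_j$ and $\|w-z_j\|\le2\operatorname{dist}(w,S_j)$. Given $H\ge2$, set

$$\varepsilon:=H^{-10J-10}.$$

We say that $j$ is *active* at $w$ if $0<\rho_j(w)\le\varepsilon\rho_{j-1}(w)$. Let $\Gamma(\xi)$ be the set of pairs $(E,\lambda)\in\mathbb R^{d+1}\times[0,H]^J$ such that

- $\|E\|\le\varepsilon$, and $\lambda_j=0$ unless $j$ is active at $w$;
- $E+\sum_j\lambda_j(w-z_j)$ is an Euler vector at $w$.

This set is compact and convex. For a sequence of frames $\xi_k=(w_k,z_{k1},\dots,z_{kJ})$ with $1\le k\le K$, and for $k\ge2$, define

$$s_k:=c+\|\xi_k-\xi_{k-1}\|,\qquad m_{kj}:=\min\{\rho_j(w_{k-1}),\rho_j(w_k)\}.$$

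Also set $s_1:=0$, $m_{1j}:=\varepsilon$, $s(a,b):=\sum_{a<k\le b}s_k$, and $L:=1+s(1,K)$.

**Lemma 3.** *There is $\delta\in(0,1)$ such that the following holds for small $c$ and $H=c^{-\delta}$. For every finite sequence of frames, there are $(E_k,\lambda_k)\in\Gamma(\xi_k)$ with*

$$\sum_{k=2}^K\Big(\|E_k-E_{k-1}\|+\sum_{j=1}^Jm_{kj}|\lambda_{kj}-\lambda_{k-1,j}|\Big)\le\frac{CL}{H}.$$

From now on, take $H=c^{-\delta}$. Relabel the iterates in Lemma 1 as $x^1,\dots,x^K$, and put

$$w_k:=(x^k,\Delta_k/c)\in X_c,\qquad\pi_k:=(p^k,-c).$$

The vectors $p^k$ telescope and $cK\le1$, so every sum of consecutive $\pi_k$ has norm at most $G$. Summation by parts then gives, for any vectors $\eta_k$,

$$\Big|\sum_{k=a}^b\langle\pi_k,\eta_k\rangle\Big|\le G\Big(\|\eta_a\|+\sum_{k=a+1}^b\|\eta_k-\eta_{k-1}\|\Big).\tag{5}$$

**Lemma 4.** *Complete the points $w_k$ to frames in any way. If $c$ is small and $j$ is active at each of $w_a,\dots,w_b$, then*

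$$\sum_{k=a}^b\langle\pi_k,w_k-z_{kj}\rangle\le4Gm_{aj}+CG\sqrt\varepsilon\,s(a-1,b).$$

**Choosing the frames:** Fix $j$, and write $d_k=\operatorname{dist}(w_k,S_j)$. Let $z_{1j}$ be a point of $S_j$ nearest to $w_1$. Keep $z_{kj}=z_{k-1,j}$ as long as $\|w_k-z_{k-1,j}\|\le2d_k$, and otherwise reset $z_{kj}$ to a point nearest to $w_k$.

If $a<b$ are consecutive resets, counting $k=1$ as a reset, then

$$2d_b<\|w_b-z_{aj}\|\le\|w_b-w_a\|+d_a\le2\|w_b-w_a\|+d_b.$$

Hence $d_b\le2\|w_b-w_a\|$ and $\|z_{bj}-z_{aj}\|\le6\|w_b-w_a\|$. The last coordinate of $w_k$ is monotone, so (2) gives

$$\sum_{k=2}^K\|w_k-w_{k-1}\|\le1+\sqrt{2Kc/\mu}.$$

Since $cK\le1$, we obtain $L\le C(1+\mu^{-1/2})$.

**Summing the Euler identities:** Take $(E_k,\lambda_k)$ from Lemma 3. By (4) and the definition of an Euler vector,

$$cK\le\sum_k\Delta_k=\sum_k\langle\pi_k,E_k\rangle+\sum_j\sum_k\lambda_{kj}\langle\pi_k,w_k-z_{kj}\rangle.$$

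By (5), the first sum on the right is at most $CGL/H$.

For the second, fix $j$ and write $\lambda_{kj}=\int_0^H\mathbf 1\{\lambda_{kj}>\tau\}\,d\tau$. For each $\tau$, apply Lemma 4 to the maximal intervals of $\{k:\lambda_{kj}>\tau\}$. With $\lambda_{0j}:=0$, the index $k$ starts such an interval for a set of $\tau$ of measure $(\lambda_{kj}-\lambda_{k-1,j})_+$. Therefore

$$\sum_k\lambda_{kj}\langle\pi_k,w_k-z_{kj}\rangle\le4G\sum_{k=1}^Km_{kj}(\lambda_{kj}-\lambda_{k-1,j})_++CGH\sqrt\varepsilon\,L\le\frac{CGL}{H}.$$

Thus $cK\le CGLc^\delta$, which proves Lemma 1. ∎

### B.2 Proof of Lemma 2

Stratify $X_c$ by (F2), and partition each stratum by (F3). Discard the pieces that are empty for small $c$. List the others as $P_1,\dots,P_J$, in order of non-decreasing dimension of the stratum containing them. Let $S_j$ be the closure of $P_j$.

Suppose that $P_j\subseteq X_c^i\setminus X_c^{i-1}$. Then $X_c^{i-1}\subseteq S_1\cup\dots\cup S_{j-1}$, so $\min\{1,\operatorname{dist}(z,X_c^{i-1})\}\ge r$. If $s=0$, take $V=0$.

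Otherwise, use (F3) to join points of $P_j$ very close to $z$ and $z'$ by an arc in $P_j$. A Riemann sum for the integral of its velocity gives points $b_l\in P_j$ and vectors $e_l$, tangent to the stratum at $b_l$, such that

$$\|b_l-z\|\le3Ms,\qquad\sum_l\|e_l\|\le3Ms,\qquad\Big\|\sum_le_l-(z'-z)\Big\|\le s^2/r.$$

If $C_0\ge6M$, then (F2) extends each $e_l$ to a tangent field $V_l$ with $\operatorname{Lip}(V_l)\le2C\|e_l\|/r$. The field $V=\sum_lV_l$ satisfies both bounds once $C_0$ is large enough. ∎

### B.3 Proof of Lemma 3

We first treat a bounded number of frames, and then pass to arbitrary sequences using (F4). Let $n_0:=2^{d+1+J}$. Call the pair $(H,c)$ *good* if any frames $\xi_1,\dots,\xi_{n_0}$ admit $(E_i,\lambda_i)\in\Gamma(\xi_i)$ such that, for all $i,l,j$,

$$\|E_i-E_l\|\le\varepsilon\|\xi_i-\xi_l\|,\qquad|\lambda_{ij}-\lambda_{lj}|\min\{\rho_j(w_i),\rho_j(w_l)\}\le\varepsilon\|\xi_i-\xi_l\|.\tag{6}$$

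**Step 1: Reduction to curves.** The pairs that are not good form a definable set. On this set, choose definably frames $\xi_i(H,c)$ that witness the failure. By (F1), the finite orders in $c$ of the functions $\rho_j(w_i(H,c))$ are bounded by a constant $H_0\ge2$ independent of $H$.

We claim that for each fixed $H\ge H_0$, the pair $(H,c)$ is good for all $c$ below some positive threshold. The largest such threshold is a definable function of $H$. By (F1), it then exceeds $H^{-1/\delta}$ for some $\delta\in(0,1)$ and all large $H$. So the claim implies that $(c^{-\delta},c)$ is good for small $c$.

If the claim fails for some $H\ge H_0$, then by o-minimality the definable curves $\xi_i(c):=\xi_i(H,c)$ witness failure for all $c$ near zero. Steps 2 and 3 contradict this. In those steps $H$ and $\varepsilon$ are fixed, and asymptotic notation refers to $c\to0$. We may delete repeated curves.

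**Step 2: Differentiating curves of frames.** Let $\xi=(w,z_1,\dots,z_J)$ be one of the curves. Define

$$\lambda_j:=\operatorname{ord}\rho_j(w)-\operatorname{ord}\rho_{j-1}(w)\quad\text{if }\rho_j(w)\not\equiv0,\qquad\lambda_j:=0\quad\text{otherwise}.$$

Then $\lambda_j\in[0,H]$. If $\lambda_j>0$, then $j$ is active at $w$ for $c$ near zero.

For $a\ge0$, let $j(a)$ be the least $j$ with $\rho_j(w)=o(c^a)$. It exists because $\rho_J(w)=0$, and it is at least $1$ because $\rho_0=1$. For $j=j(a)$ we have $\rho_j(w)<\rho_{j-1}(w)$, and hence $\rho_j(w)=\operatorname{dist}(w,S_j)$. Consequently,

$$\|w-z_j\|\le2\rho_j(w)=o(c^a),\qquad c^a=\mathcal O(\rho_{j-1}(w)).\tag{7}$$

We have $j(a)=j$ exactly when $\operatorname{ord}\rho_{j-1}(w)\le a<\operatorname{ord}\rho_j(w)$. On the unbounded one of these intervals, $z_j=w$. Therefore

$$\sum_j\lambda_j(w-z_j)=\int_0^\infty(w-z_{j(a)})\,da.$$

This integral, like those below, is a finite linear combination with coefficients independent of $c$. Put

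$$U(\xi):=c\,\dot w-\sum_j\lambda_j(w-z_j).$$

Since $w$ is bounded, (F1) and (7) give $U(\xi)=o(1)$.

Now let $\xi'$ be another of the curves, and put $R=\|\xi'-\xi\|$ and $q=\operatorname{ord}R\ge0$. We make three observations.

- By (F1), $c(\dot w'-\dot w)=q(w'-w)+o(R)$. This also holds when $w'-w=o(R)$.
- For $a<q$ we have $R=o(c^a)$, so the two curves have the same index $j(a)$.
- By (7), the range $a\ge q$ contributes $o(R)$ to each of the two integrals.

Together they give

$$U(\xi')-U(\xi)=\int_0^q(z'_{j(a)}-z_{j(a)})\,da+o(R).$$

Let $a<q$ and $j=j(a)$. By (7), $c^a=\mathcal O(\rho_{j-1}(z_j))$, while $\|z'_j-z_j\|\le R=o(c^a)$. Lemma 2 yields a tangent field with Lipschitz constant $\mathcal O(R/c^a)=o(1)$ whose value at $z_j$ is $z'_j-z_j+o(R)$. Since $\|w'-z_j\|=o(c^a)$, its value at $w'$ is also $z'_j-z_j+o(R)$. A linear combination of these fields is a tangent field $V$ satisfying

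$$\operatorname{Lip}(V)=o(1),\qquad U(\xi')-U(\xi)=V(w')+o(R).\tag{8}$$

Next, suppose that $\lambda_j\ne\lambda'_j$ and that neither $\rho_j(w)$ nor $\rho_j(w')$ vanishes. Then $\rho_i(w)$ and $\rho_i(w')$ have different orders for some $i\in\{j-1,j\}$. Their difference is at most $R$, so the smaller of them is $o(R)$. Since $\rho_j\le\rho_i$, the second inequality in (6) holds for $c$ near zero.

**Step 3: Correcting by tangent fields.** We construct tangent fields $V_i$ with $\operatorname{Lip}(V_i)=o(1)$ such that the vectors $E_i:=U(\xi_i)-V_i(w_i)$ satisfy $E_i-E_l=o(\|\xi_i-\xi_l\|)$ for all $l\ne i$.

Set $V_1=0$. For $i>1$, let $\xi_l$ be the curve nearest to $\xi_i$ among $\xi_1,\dots,\xi_{i-1}$. By definability, the same $l$ works for all $c$ near zero. Put $V_i:=V_l+V$, where $V$ is given by (8) for $(\xi,\xi')=(\xi_l,\xi_i)$. Then

$$E_i-E_l=\big[U(\xi_i)-U(\xi_l)-V(w_i)\big]-\big[V_l(w_i)-V_l(w_l)\big]=o(\|\xi_i-\xi_l\|).$$

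For any other $l'<i$, both $\|\xi_i-\xi_l\|$ and $\|\xi_l-\xi_{l'}\|$ are at most $2\|\xi_i-\xi_{l'}\|$. The triangle inequality completes the induction.

Since $E_1=o(1)$, all the $E_i$ are $o(1)$. Moreover,

$$E_i+\sum_j\lambda_{ij}(w_i-z_{ij})=c\,\dot w_i-V_i(w_i)$$

is an Euler vector at $w_i$. Hence, for $c$ near zero, $(E_i,\lambda_i)\in\Gamma(\xi_i)$ and (6) holds. This contradiction proves the claim of Step 1.

**Step 4: Cutting a long sequence.** Fix a good pair $(H,c)$ and frames $\xi_1,\dots,\xi_K$. The weights $\rho_j$ in (6) vary from point to point, whereas (F4) uses a fixed norm. We therefore cut the sequence into pieces on which these weights are comparable. Put $Q:=H^2$, so that $\varepsilon=Q^{-5J-5}$. We refer to the pair $(k-1,k)$ as edge $k$.

For each $j$, we construct a set $\mathcal K_j$ of cut edges such that

$$\sum_{k\in\mathcal K_j}m_{kj}\le\frac{4L}{Q},\qquad\max_{k\in I}\rho_j(w_k)\le Q^4\min_{k\in I}\rho_j(w_k)\tag{9}$$

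for every *$j$-piece* $I$, meaning a maximal interval of indices containing no edge of $\mathcal K_j$.

Starting from $a=1$, let $b$ be the first index for which the maximum of $\rho_j(w_k)$ over $[a,b]$ exceeds $Q$ times the minimum. Call $[a,b]$ a complete block, and start the next block at $b$. The last block may be incomplete. In each complete block, cut one edge adjacent to a minimizer. In addition, cut every edge whose larger value exceeds $Q$ times its smaller value.

For either kind of cut, $m_{kj}$ is at most $1/(Q-1)$ times the variation of $\rho_j(w_k)$ over the corresponding block or edge. The total variation is at most $L$, which gives the first bound in (9). A piece contains no complete block, so it lies within two consecutive blocks. On its intersection with either block, the maximum is at most $Q^2$ times the minimum. Since consecutive blocks share an index, the second bound follows.

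**Step 5: Selection.** For $k$ in a $j$-piece $I$, define $\omega_{kj}:=Q^{-5j}\min_{l\in I}\rho_j(w_l)$. By (9),

$$Q^{5j}\omega_{kj}\le\rho_j(w_k)\le Q^{5j+4}\omega_{kj}.$$

Let $b_{kj}:=\omega_{k-1,j}+\omega_{kj}$ if $k\in\mathcal K_j$, and $b_{kj}:=0$ otherwise. For $k\in\mathcal K_j$ we have $b_{kj}\le Q^{-5j}(2m_{kj}+s_k)$. Hence

$$\sum_kb_{kj}\le3Q^{-5j}L.\tag{10}$$

Make $\{1,\dots,K\}$ a metric space by giving edge $k$ the length

$$\beta_k:=\varepsilon s_k+H\sum_jb_{kj}.$$

Consider the compact convex sets

$$F(k):=\{(E,\omega_{k1}\lambda_1,\dots,\omega_{kJ}\lambda_J):(E,\lambda)\in\Gamma(\xi_k)\}\subset\mathbb R^{d+1+J}.$$

On any set of at most $n_0$ indices, (6) gives a selection whose $J+1$ components are each $1$-Lipschitz. This is immediate for $E$, and for $\omega_{kj}\lambda_{kj}$ at two indices in the same $j$-piece. If $k$ and $l$ lie in different $j$-pieces, then their distance is at least $H(\omega_{kj}+\omega_{lj})$, which again suffices.

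By (F4), there are $(E_k,\lambda_k)\in\Gamma(\xi_k)$ for all $k$ such that

$$\|E_k-E_{k-1}\|\le C\beta_k,\qquad|\omega_{kj}\lambda_{kj}-\omega_{k-1,j}\lambda_{k-1,j}|\le C\beta_k.$$

By (10), $\sum_k\beta_k\le CL/H$, which bounds the variation of $E_k$.

Now fix $j$. If $k\in\mathcal K_i$ for some $i\le j$, then $m_{kj}|\lambda_{kj}-\lambda_{k-1,j}|\le Hm_{ki}$. By (9), these edges contribute at most $4JHL/Q=4JL/H$. On every other edge, $\omega_{kj}=\omega_{k-1,j}$ and $b_{ki}=0$ for all $i\le j$. Therefore

$$m_{kj}|\lambda_{kj}-\lambda_{k-1,j}|\le CQ^{5j+4}\Big(\varepsilon s_k+H\sum_{i>j}b_{ki}\Big).$$

By (10), these edges contribute at most $CQ^{5j+4}(\varepsilon+HQ^{-5j-5})L\le CL/H$. ∎

### B.4 Proof of Lemma 4

Write $z_k=z_{kj}$ and $A(a,b):=\sum_{k=a}^b\langle\pi_k,w_k-z_k\rangle$. The three-point identity states that

$$\langle p^k,x^k-x\rangle=D_{k-1}(x)-D_k(x)-D_{k-1}(x^k).$$

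Taking $x=x^a$ and summing gives $\sum_{k=a+1}^b\langle p^k,x^k-x^a\rangle\le0$. The last coordinates of $\pi_k$ and $w_k-w_a$ contribute at most $c(b-a)s(a,b)$. Since $c(b-a)\le s(a,b)$, we obtain

$$\sum_{k=a+1}^b\langle\pi_k,w_k-w_a\rangle\le s(a,b)^2.\tag{11}$$

**Short intervals:** Assume only that $j$ is active at $w_b$ and that $s(a,b)\le\sqrt\varepsilon\,r$, where $r:=\rho_{j-1}(w_b)\le1$. Then $\|w_b-z_b\|\le2\varepsilon r$. Hence all the points $w_k,z_k$ with $a\le k\le b$ lie within $2\sqrt\varepsilon\,r$ of $w_b$, and $\rho_{j-1}\in[r/2,2r]$ at these points. In particular $\operatorname{dist}(w_k,S_j)<\rho_{j-1}(w_k)$, so that $\|w_k-z_k\|\le2\rho_j(w_k)$.

For $a<i\le b$, let $V$ be the field that Lemma 2 provides for the pair $(z_{i-1},z_i)$. Put $\eta_k:=z_i-z_{i-1}-V(w_k)$. Since $\operatorname{Lip}(V)\le2C_0s_i/r$, both $\|\eta_i\|$ and the variation of $\eta_k$ over $[i,b]$ are at most $C\sqrt\varepsilon\,s_i$. Tangency and (4) give $\langle\pi_k,V(w_k)\rangle=0$. Thus (5) yields

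$$\Big|\sum_{k=i}^b\langle\pi_k,z_i-z_{i-1}\rangle\Big|\le CG\sqrt\varepsilon\,s_i.\tag{12}$$

Now decompose

$$w_k-z_k=(w_k-w_a)+(w_a-z_a)-\sum_{i=a+1}^k(z_i-z_{i-1}),$$

and apply (11), (5) and (12) to the three terms. This gives the first of the following bounds. Adding the term $k=a$ gives the second.

$$A(a+1,b)\le2G\rho_j(w_a)+CG\sqrt\varepsilon\,s(a,b),\tag{13}$$

$$A(a,b)\le4G\rho_j(w_a)+CG\sqrt\varepsilon\,s(a,b).\tag{14}$$

**General intervals:** Suppose that $j$ is active throughout $[a,b]$. Let $r=\rho_{j-1}(w_b)$, and let $a'$ be the least index in $[a,b]$ with $s(a',b)\le\sqrt\varepsilon\,r$.

If $s(a'-1,b)>\sqrt\varepsilon\,r$, then activity at $w_{a'}$ gives

$$\rho_j(w_{a'})\le2\varepsilon r\le2\sqrt\varepsilon\,s(a'-1,b).$$

By (14), $A(a',b)\le CG\sqrt\varepsilon\,s(a'-1,b)$. We remove $[a',b]$ and repeat the argument on the remaining interval, if it is non-empty.

Otherwise $a'=a$ and $s(a-1,b)\le\sqrt\varepsilon\,r$. If $a=1$, we use (14) together with $\rho_j(w_1)\le\varepsilon$. If $a>1$, we use the better of (14) and the bound (13) started at $a-1$. In both cases, this last interval contributes at most $4Gm_{aj}+CG\sqrt\varepsilon\,s(a-1,b)$. Adding the contributions proves the lemma. ∎

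## C Proof of Proposition 1

We construct a zigzag with vertices $P_n=(n\bmod2,\ a_n)$, where $a_0=1$ and $0<a_{n+1}\le a_n/2$. Let $\mathcal L_n$ be the line through $P_n$ and $P_{n+1}$, and let $\Pi_n$ be the orthogonal projection onto its direction.

Write $m=a_n-a_{n+1}$. The map $x\mapsto x-\alpha\Pi_n\nabla f(x)$ preserves $\mathcal L_n$ and multiplies $x_2$ by $1-\alpha m^2/(1+m^2)$. The ratio

$$\frac{\log(1-m/a_n)}{\log\big(1-\alpha m^2/(1+m^2)\big)}$$

is positive, continuous and unbounded for $m\in[a_n/2,a_n)$. Choose $m$ so that it is an integer. Iterating the map then leads from $P_n$ exactly to $P_{n+1}$. Concatenating these runs gives a bounded sequence that does not converge.

Define the Lipschitz convex function

$$h=\varphi:=\sum_{n\ge0}a_n\operatorname{dist}(\cdot,\mathcal L_n).$$

For $i\ne n$, the segment $[P_n,P_{n+1}]$ lies in a closed half-plane bounded by $\mathcal L_i$. Hence the sum of the terms with $i\ne n$ has a common subgradient $b_n$ along this segment. For a step within the segment, put

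$$u^k:=b_n+(I-\Pi_n)\nabla f(x^k).$$

Since $\|\nabla f(x^k)\|\le a_n$, we have $u^k\in\partial h(x^k)$. We also have $b_n\in\partial\varphi(x^{k+1})$ and

$$x^{k+1}+\alpha b_n=x^k-\alpha(\nabla g(x^k)-u^k).$$

This is the optimality condition for the proximal update. ∎

## D Proof of Theorem 2

### D.1 Proof of part (a)

The non-negative function $D_{k-1}$ has gradient $-p^k$ at $x^k$. Moving a distance $\tau\in[0,1]$ in the direction of $p^k$ and using Hölder continuity gives

$$0\le D_{k-1}(x^k)-\tau\|p^k\|+C\tau^{1+\nu}.$$

We may assume that $C\ge\sup_k\|p^k\|$. The choice $\tau=(\|p^k\|/2C)^{1/\nu}$ then yields $D_{k-1}(x^k)\ge\kappa\|p^k\|^{1+1/\nu}$ for some $\kappa>0$.

The function $f$ equals $\bar f$ on the compact set of limit points. Covering this set by finitely many KL neighborhoods gives $\Delta_k^\theta\le C\|p^k\|$ for large $k$. By the assumption on $\nu$, we can choose $\beta$ with $1\le\theta(1+1/\nu)<\beta<2$. By (2), there is $\kappa'>0$ such that $\Delta_{k-1}-\Delta_k\ge\kappa'\Delta_k^\beta$ for large $k$. Hence $\mathcal O(c^{1-\beta})$ iterates have $\Delta_k\in[c,2c]$. The argument following Lemma 1 now applies with $\delta=2-\beta$. ∎

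### D.2 Proof of part (b)

The iterates will travel back and forth through thin tubes parallel to the $x_1$-axis. Inside each tube we twist the level sets of $f$. This reverses the transverse gradient at every second iterate without making the gradient small anywhere.

We choose a large integer $M$, then a large integer $P>M$, and then a small $\tau>0$. For $n\ge0$, set

$$a_n=2^{-n},\qquad K_n=2P4^n+1,\qquad\sigma_n=\tau a_n^3.$$

**The sequence:** Stage $n$ consists of the points

$$\big(t_{ni},\ a_n+q_{ni}\sigma_n/M,\ 0\big),\qquad i=1,\dots,K_n.$$

Here $t_{ni}=i/K_n$ for even $n$, and $t_{ni}=1-i/K_n$ for odd $n$. The integers $q_{ni}$ run through the list

$$M,M-1,\dots,1,\quad0,-1,0,-1,\dots,0,\quad-1,-2,\dots,-M,$$

whose middle part has the odd length $K_n-2M$. Call $i$ *reversed* if $q_{ni}>q_{n,i-1}$, in which case $q_{ni}=0$. Concatenating the stages gives a bounded sequence $\{x^k\}$ whose first coordinate takes each of the values $0$ and $1$ infinitely often.

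**The objective:** Fix the following functions.

- A convex $C^1$ function $\phi$ that vanishes on $(-\infty,0]$, is smooth on $(0,\infty)$, and satisfies $\phi'=2^{-n}$ on $[\frac782^{-n},\frac982^{-n}]$ for every $n\in\mathbb Z$. Then $t/2\le\phi'(t)\le2t$ for $t>0$.
- A smooth function $\chi:\mathbb R\to[0,1]$, supported in $(-\frac14,\frac14)$ and equal to $1$ on $[-\frac18,\frac18]$.
- A smooth, compactly supported function $\zeta$ with $\zeta(t)=t$ on $[0,1]$.

For $v\in\mathbb R^2$, let $\mathcal R_\vartheta(v)$ be the rotation of $v$ through the angle $\vartheta\chi(\|v\|)$. This map is a diffeomorphism, with inverse $\mathcal R_{-\vartheta}$, and it is the identity for $\|v\|\ge\frac14$. Put $B(\vartheta,v):=\langle e_1,\mathcal R_\vartheta(v)-v\rangle$. Then $B(0,\cdot)=0$ and $\nabla_vB(\pi,0)=-2e_1$. By compactness, there is $\kappa>0$ such that

$$\|e_1+\nabla_vB(\vartheta,v)\|\ge\kappa\qquad\text{for all }\vartheta\in[0,\pi],\ v\in\mathbb R^2.\tag{15}$$

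Let $\vartheta_n(t):=\pi\sum_{i\text{ reversed}}\chi(K_n(t-t_{ni}))$, and define

$$T(x):=-\zeta(x_1)\sum_{n\ge0}\frac{(-1)^n}{K_n}\chi\Big(\frac{x_2-a_n}{a_n}\Big),\qquad Z_n(x):=a_n\sigma_nB\Big(\vartheta_n(x_1),\frac{(x_2-a_n,x_3)}{\sigma_n}\Big).$$

The functions $Z_n$ have disjoint supports. The objective is

$$f(x):=\phi(x_2)+T(x)+\sum_{n\ge0}Z_n(x).$$

It vanishes for $x_2\le0$. For $x_2>0$ we have

$$|T|\le Cx_2^2/P,\qquad\|\nabla T\|\le Cx_2/P,\qquad\|\nabla^2T\|\le C/P,\qquad|Z_n|\le\tau a_n^4.$$

It follows that $0\le f\le2x_2^2$. Direct differentiation gives $\|\nabla f\|\le Cx_2$, so $f$ is $C^1$.

Off the supports of the $Z_n$, we have $\partial_2f\ge x_2/4$. On the support of $Z_n$, the gradient of $f$ in $(x_2,x_3)$ equals $a_n(e_1+\nabla_vB)$. By (15), its norm is at least $\kappa x_2/2$. Hence $0\le f\le C\|\nabla f\|^2$ everywhere.

At the $i$-th point of stage $n$,

$$\nabla f=\big(-(-1)^n/K_n,\ \pm a_n,\ 0\big),\tag{16}$$

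where the second coordinate is negative exactly when $i$ is reversed.

**The decomposition:** Let $\Psi(x):=x_1^2/2+\psi_2(x_2)+\psi_3(x_3)$. The derivative $\psi_2'$ is continuous, vanishes at $0$, and is specified as follows.

- It has slope $Ma_n/\sigma_n$ on $[a_n-\sigma_n,a_n+\sigma_n]$.
- It is affine on $[a_{n+1}+\sigma_{n+1},a_n-\sigma_n]$ and increases there by $a_{n+1}$, so its slope lies in $[1,2]$.
- It has slope $1$ outside $[0,a_0+\sigma_0]$.

The increments are summable, so this definition is consistent. For the third coordinate, put

$$\psi_3'(t):=t+\sum_{n\ge0}Ma_n\max\{-1,\min\{t/\sigma_n,1\}\}.$$

Over an interval of length $s\le1$, each of these derivatives increases by at most

$$2s+M\sum_na_n\min\{2,s/\sigma_n\}=\mathcal O(s^{1/3}).$$

Thus $\nabla\Psi$ is locally Hölder of order $\frac13$, and $\Psi$ is $1$-strongly convex.

Set $\Phi:=\Psi+f$. Since $|\vartheta_n'|^2+|\vartheta_n''|\le CK_n^2$, there is a constant $C_1$, depending only on $\chi$, such that

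$$\nabla^2Z_n\succeq-C_1\operatorname{diag}\big(a_n\sigma_nK_n^2,\ a_n/\sigma_n,\ a_n/\sigma_n\big).$$

Here $a_n\sigma_nK_n^2\le9\tau P^2$. On the support of $Z_n$, the slopes of $\psi_2'$ and $\psi_3'$ are at least $Ma_n/\sigma_n$. We require $M\ge C_1+1$, then $\|\nabla^2T\|\le\frac14$, and then $9C_1\tau P^2\le\frac14$. With these choices, $\nabla^2\Phi\succeq\frac12I$ outside countably many planes. Since $\Phi$ is $C^1$, it is $\frac12$-strongly convex along every line transverse to these planes, and hence on $\mathbb R^3$ by continuity.

Finally, comparing (16) with the definition of $\Psi$ gives

$$\nabla\Psi(x^{k-1})-\nabla\Psi(x^k)=\nabla f(x^k)$$

for every step, including the steps between stages. Equivalently, $\nabla\Phi(x^k)=\nabla\Psi(x^{k-1})$, so $\{x^k\}$ is a DC sequence. ∎

## References

[1] F. J. Aragón Artacho and P. T. Vuong. The boosted DC algorithm for nonsmooth functions. arXiv:1812.06070, 2018.

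[2] S. Banert and R. I. Boţ. A general double-proximal gradient algorithm for d.c. programming. *Math. Program.* 178, 2019.

[3] J. Bolte, S. Sabach, M. Teboulle, and Y. Vaisbourd. First order methods beyond convexity and Lipschitz gradient continuity with applications to quadratic inverse problems. *SIAM J. Optim.* 28, 2018.

[4] G. Chen and M. Teboulle. Convergence analysis of a proximal-like minimization algorithm using Bregman functions. *SIAM J. Optim.* 3, 1993.

[5] H. Chen, J. Fan, and A. M.-C. So. A unified framework for iterate convergence of Bregman proximal methods. arXiv:2608.05536, 2026.

[6] E. Chzhen and S. Schechtman. On convergence rates of subgradient descent on semialgebraic functions. arXiv:2604.17060, 2026.

[7] L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.* 84, 1996.

[8] C. Fefferman and P. Shvartsman. Sharp finiteness principles for Lipschitz selections. *Geom. Funct. Anal.* 28, 2018. arXiv:1801.00325.

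[9] I. Halupczok and Y. Yin. Lipschitz stratifications in power-bounded o-minimal fields. *J. Eur. Math. Soc.* 20, 2018. arXiv:1509.02376.

[10] K. Khamaru and M. J. Wainwright. Convergence guarantees for a class of non-convex and non-smooth optimization problems. arXiv:1804.09629, 2018.

[11] K. Kurdyka and A. Parusiński. Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture. *Adv. Stud. Pure Math.* 43:137–177, 2006.

[12] L. Lai and M. Song. On the diameter of subgradient sequences in o-minimal structures. Preprint, 2025.

[13] H. A. Le Thi, V. N. Huynh, and T. Pham Dinh. Convergence analysis of difference-of-convex algorithm with subanalytic data. *J. Optim. Theory Appl.* 179, 2018.

[14] T. Liu, T. K. Pong, and A. Takeda. A refined convergence analysis of pDCA$_e$ with applications to simultaneous sparse recovery and outlier detection. *Comput. Optim. Appl.* 73, 2019.

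[15] C. Miller. Expansions of the real field with power functions. *Ann. Pure Appl. Logic* 68, 1994.

[16] T. Mostowski. Lipschitz equisingularity. *Dissertationes Math.* 243, 1985.

[17] Y.-S. Niu. Continuous-time dynamics of the difference-of-convex algorithm. arXiv:2604.06926, 2026.

[18] A. Parusiński. Lipschitz properties of semi-analytic sets. *Ann. Inst. Fourier* 38, 1988.

[19] B. Wen, X. Chen, and T. K. Pong. A proximal difference-of-convex algorithm with extrapolation. *Comput. Optim. Appl.* 69, 2018.

[20] A. L. Yuille and A. Rangarajan. The concave-convex procedure. *Neural Comput.* 15, 2003.
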